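# Continuous Quantile Inverse Optimization: The Exact Price of Returning One Cost Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile inverse optimization (QIO) protects inverse linear programming against outliers by returning all cost vectors that explain all but $t$ of $K$ observed decisions. However, the forward problem is eventually solved with one of these vectors, and that choice can jump under an arbitrarily small change in the data. We ask how many observations must be given up to make the choice continuous, and we determine this number, at small noise levels, for every bounded feasible region. If the region lies in $\mathbb R^n$, has a nondegenerate vertex, and is not a simplex, the answer is exactly $nt$. In particular, no continuous method tolerates an outlier fraction of $1/n$. We extend the result to a min–max formula that accounts for the dimension of the optimal face, and we find the factor by which the error threshold must grow. For nondegenerate problems, a closed-form rule and a single convex quadratic program attain the explicit bounds.

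## 1. Introduction

Inverse linear programming (LP) estimates the cost vector of a linear program from decisions believed to be nearly optimal. The classical distance-based estimate is the normal of a facet of the feasible region. It therefore changes abruptly when two facets fit the data about equally well, and a single outlier can determine which facet is selected.

Shahmoradi and Lee (2022) address both weaknesses with QIO. Their model discards a prescribed fraction of the data and returns the set of cost vectors that explain the rest. They measure its inverse stability by the data shift needed to lose every member of this set. Their mixed-integer model, MQIO, then seeks a member with a low-dimensional optimal face, which improves forward stability.

This measure concerns the set, whereas a user solves the forward problem with one vector. In this paper, we ask whether that vector can be chosen as a continuous function of the data. In general it cannot. Continuity becomes possible when the vector may leave more observations unexplained, and we determine how many more.

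### 1.1. Relevant Literature

Chan et al. (2019) and Babier et al. (2021) establish the facet structure of distance-based inverse LP. Several studies select one cost vector from a compatible set, using its circumcenter (Besbes et al. 2025), its incenter (Zattoni Scroccaro et al. 2025), or a reference vector (Gupta and Zhang 2022). Ahmadi et al. (2026) recover a vertex and its cone from repeated noisy observations. To our knowledge, the existence of a continuous, outlier-tolerant selection has not been studied.

The closest work is in statistics. Least median of squares regression (Rousseeuw 1984) can react strongly to small perturbations (Hettmansperger and Sheather 1992). Ellis (1998, 2013) uses topology to show that broad classes of fitting methods must have singularities, and he bounds the size of the singular set. Chichilnisky (1980) proves a related impossibility for preference aggregation. We identify the amount of trimming at which the singularities can be removed, and we construct estimators that attain it.

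Some of our thresholds have counterparts elsewhere. A sample size exceeding a Helly number times the number of dissenters is the condition for consistent supermajority voting (Greenberg 1979) and for Byzantine consensus on convex geometries (Nowak and Rybicki 2019). One of the two conditions in Theorem 1 has this form. Raymaekers and Rousseeuw (2023) obtain breakdown bounds of order one over the dimension when each coordinate is contaminated separately. Our outliers are whole observations, and the loss is caused by continuity alone.

Our proofs borrow two devices. Parametrizing the cuts of an interval by a simplex is standard in fair division (Su 1999). Averaging solutions and keeping the heavy ones is standard in LP rounding and also appears in replicable learning (Chase et al. 2023).

### 1.2. Contributions and Organization of the Paper

We make three contributions.

1. For every polytope, we characterize when a continuous rule can explain all but $T$ observations on each dataset for which QIO explains all but $t$ (Theorem 1).
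2. We give a min–max formula for the same question with prescribed face dimensions (Theorem 2) and an exact integer threshold for nondegenerate problems (Theorem 3). We also determine the necessary growth of the error threshold, and we show that on the cube the forced jumps are large.
3. We give two polynomial-time algorithms that attain the explicit thresholds without integer variables.

Section 2 states the problem, Section 3 presents the characterizations, and Section 4 gives the algorithms. Section 5 illustrates the results and Section 6 concludes. Appendix A treats regression, and Appendix B contains the proofs omitted from the text. We write $s_+=\max\{s,0\}$.

## 2. Preliminaries

### 2.1. Forward Linear Program

The forward problem minimizes $c^\top x$ over $\mathcal X=\{x\in\mathbb R^n: Ax\ge b\}$, where $n\ge2$. We assume that $\mathcal X$ is bounded and full-dimensional and has no redundant constraints. Let $a^1,\dots,a^m$ be the rows of $A$, let $\mathcal X_i$ be the facet defined by row $i$, and let $\mathcal X_I=\bigcap_{i\in I}\mathcal X_i$. The vertex set is $V$, and the optimal set of $c$ is $\mathcal X^*(c)$.

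All faces are understood to be nonempty and proper, and $\mathcal F_d$ denotes those of dimension at most $d$. A vertex is *nondegenerate* if it lies on exactly $n$ facets, and $\mathcal X$ is *simple* if every vertex is nondegenerate.

Distances are measured in a fixed norm. We use three positive constants that depend only on $\mathcal X$ and this norm.

- $\tau_0$ is small enough that any facets within distance $\tau_0$ of one point have a common point. It exists by compactness.
- $\kappa$ is the least number such that $\operatorname{dist}(x,\mathcal X_I)\le\kappa\max_{i\in I}\operatorname{dist}(x,\mathcal X_i)$ for all $x$ and all nonempty $I$ with $\mathcal X_I\neq\emptyset$.
- $\rho=\min_F\operatorname{dist}(F,\operatorname{conv}(V\setminus F))$, taken over all faces, is the facial distance of Peña and Rodríguez (2019).

The constant $\kappa$ is finite by the bound of Hoffman (1952): the distance to a nonempty polyhedron is at most a multiple of the largest constraint violation, and the multiple does not depend on the right-hand side. For the unit cube, $\kappa=1$ in the $\ell_\infty$-norm and $\kappa=\sqrt n$ in the $\ell_2$-norm.

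We repeatedly use two facts. The first holds because a face is the intersection of the facets containing it, and the second is immediate.

**(F1)** If several faces are within distance $\varepsilon\le\tau_0$ of $x$, they have a common point within distance $\kappa\varepsilon$ of $x$.

**(F2)** If the optimal faces of several nonzero cost vectors intersect, their intersection is the optimal set of every strictly positive combination of those vectors. In particular, the combination is nonzero.

### 2.2. Previous Quantile Method

A dataset is a tuple $\hat X=(\hat x^1,\dots,\hat x^K)\in(\mathbb R^n)^K$. A face **$(\tau,t)$-fits** $\hat X$ if it is within distance $\tau$ of all but at most $t$ observations. Up to normalization, $c$ is inverse-feasible for QIO with threshold $\tau$ and quantile $\theta=1-t/K$ exactly when $\mathcal X^*(c)$ $(\tau,t)$-fits the data.

Let $\mathcal D(\tau,t,d)$ be the set of datasets that are $(\tau,t)$-fit by some face in $\mathcal F_d$. Thus QIO is feasible exactly on $\mathcal D(\tau,t,n-1)$. For simple $\mathcal X$, the set $\mathcal D(\tau,t,d)$ consists of the datasets on which the optimal value of MQIO is at least $n-d$.

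### 2.3. Discontinuity Issues in QIO

The following example shows that no tie-breaking convention makes QIO continuous.

**Example 1.** Let $\mathcal X=[0,1]^2$, $K=3$, $t=1$, and $\tau=0$. Keep one observation at the origin and start the other two at $(1/2,0)$. Move them, one after the other, along the segment to $(0,1/2)$. At every moment the bottom side or the left side contains two observations, and no other face ever does. The only inverse-feasible direction is $(0,1)$ at the start and $(1,0)$ at the end, so every selection jumps by $90^\circ$. If two observations may be discarded, the constant vector $(1,1)$ works along the whole path.

### 2.4. Continuous Rules

Fix integers $0\le t,T<K$ and $0\le d\le r\le n-1$. A **rule from $(\tau,t,d)$ to $(\sigma,T,r)$** assigns to each $\hat X\in\mathcal D(\tau,t,d)$ a nonzero cost vector whose optimal face belongs to $\mathcal F_r$ and $(\sigma,T)$-fits $\hat X$. Without continuity, a rule with $(\sigma,T,r)=(\tau,t,d)$ always exists.

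We call the specification $(t,d)\to(T,r)$

- **attainable** if, for all $0\le\tau<\bar\tau\le\tau_0$, there is a continuous rule with $\sigma=\kappa\bar\tau$;
- **obstructed** if there is no continuous rule with $\tau=0$ and any $\sigma<\rho$.

The two cases exclude each other. In the first, the output error can be made to vanish with the noise. In the second, an error of at least $\rho$ is unavoidable even when the inliers are noise-free.

## 3. Models

We first treat QIO, where $d=r=n-1$. We then add the face dimensions that MQIO controls, and finally examine the error threshold and the size of the jumps.

### 3.1. Continuity in QIO: The Outlier Multiplier

Call a set of vertices *consistent* if it lies in a facet, that is, if one nonzero cost vector makes all its members optimal. We define two integers.

- $\omega$ is the largest size of an inclusion-minimal inconsistent set. It is a Helly number for optimal decisions.
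- $\mu$ is the largest size of a set $W\subseteq V$ for which some vertex $v\notin W$ makes $W\cup\{v\}$ inconsistent, while deleting any one member of $W$ restores consistency.

**Lemma 1.** *We have $\omega-1\le\mu\le\min\{\omega,n\}$. If $\mathcal X$ has a nondegenerate vertex, then $\mu=n$. Moreover, $\omega=n+1$ if and only if $\mathcal X$ is a simplex.*

**Theorem 1.** *The specification $(t,n-1)\to(T,n-1)$ is attainable if*
$$T\ge\mu t\qquad\text{and}\qquad K>\omega t.$$
*Otherwise it is obstructed.*

Lemma 1 gives the following consequence.

**Corollary 1.** *Suppose $\mathcal X$ has a nondegenerate vertex and is not a simplex. Then $(t,n-1)\to(T,n-1)$ is attainable if and only if $T\ge nt$. If $t/K\ge1/n$, then for every continuous map from $\mathcal D(0,t,n-1)$ to nonzero cost vectors, there is a dataset whose output face is at distance at least $\rho$ from all $K$ observations.*

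The corollary places no restriction on how the map is computed. It covers, for example, every estimator defined as the unique minimizer of a jointly continuous loss over a fixed compact set of nonzero costs.

The lower bounds come from a higher-dimensional version of Example 1. Take vertices $w^0,\dots,w^s$ and an integer $M$ with $T<M\le K$. For a probability vector $u=(u_0,\dots,u_s)$, cut $[0,M]$ into consecutive pieces of lengths $Mu_0,\dots,Mu_s$. Let $\ell_{kj}(u)$ be the length of the overlap of piece $j$ with $[k-1,k]$, and define the dataset $\hat X(u)$ by
$$\hat x^k(u)=\sum_{j=0}^s\ell_{kj}(u)\,w^j\quad(k\le M),\qquad \hat x^k(u)=w^0\quad(k>M).\tag{1}$$
This dataset is continuous in $u$. Because there are $s$ cuts, at most $M+s$ of the numbers $\ell_{kj}$ are positive, and all but at most $s$ observations are among the vertices $w^j$.

**Lemma 2.** *Suppose no face in $\mathcal F_r$ contains all of $w^0,\dots,w^s$, and $\hat X(u)\in\mathcal D(0,t,d)$ for every $u$. Then $(t,d)\to(T,r)$ is obstructed.*

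*Proof.* Let $c(u)$ be the output on $\hat X(u)$ of a continuous rule with $\sigma<\rho$. The optimality gaps
$$h_j(u)=c(u)^\top w^j-\min_{x\in\mathcal X}c(u)^\top x$$
are continuous and nonnegative. They are not all zero, because $\mathcal X^*(c(u))\in\mathcal F_r$. Brouwer's theorem gives a point $u$ with $u_j=h_j(u)/\sum_i h_i(u)$ for all $j$. At this point, every $w^j$ with $u_j>0$ lies outside $F=\mathcal X^*(c(u))$. The first $M>T$ observations therefore belong to $\operatorname{conv}(V\setminus F)$ and are at distance at least $\rho$ from $F$, a contradiction. ∎

### 3.2. Low-Dimensional Faces: Continuity with Forward Stability

We now allow arbitrary $d\le r$. For a probability distribution $\lambda$ on $\mathcal F_d$ and a point $x\in\mathcal X$, let $g_\lambda(x)$ be the probability that a face drawn from $\lambda$ misses $x$. Define
$$\alpha(\lambda)=\min_{v\in V}g_\lambda(v),\qquad \beta(\lambda)=\max_{G\in\mathcal F_r}\ \min_{v\in V\setminus G}g_\lambda(v),$$
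$$\Lambda=\min_\lambda\big\{(K-T-1)\,\alpha(\lambda)+(T+1)\,\beta(\lambda)\big\}.$$

**Theorem 2.** *For every $\mathcal X$, the specification $(t,d)\to(T,r)$ is (i) attainable if $t<\Lambda$ and (ii) obstructed if $t>\Lambda+r$.*

The theorem leaves at most $r+1$ values of $t$ undecided, regardless of $K$. It therefore determines the large-sample frontier. If $T/K\to\varepsilon$, the limiting tolerable outlier fraction is
$$\min_\lambda\{(1-\varepsilon)\alpha(\lambda)+\varepsilon\beta(\lambda)\}.$$
For nondegenerate problems, we obtain an exact integer threshold.

**Theorem 3.** *Let*
$$T^*=\left\lfloor\frac{r+1}{r+1-d}\;t\right\rfloor.$$

*(i) If $\mathcal X$ has a nondegenerate vertex and $T<T^*$, then $(t,d)\to(T,r)$ is obstructed.*

*(ii) If $\mathcal X$ is simple, $K>(n+1)t$, and $T\ge T^*$, then it is attainable.*

*(iii) If $\mathcal X$ is a box, it is attainable when $K>2t$ and $T\ge T^*$, and obstructed otherwise.*

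Preserving the face dimension, with $r=d$, thus multiplies the number of discarded observations by $d+1$. Allowing $r=2d$ brings the multiplier below two. Data that fit a low-dimensional face make continuity cheaper, which gives a second reason to value the MQIO objective.

On a box with $r=n-1$, some $T<K$ is attainable exactly when $\theta>\max\{1/2,d/n\}$. The ratio $d/n$ also appears, as a computational threshold, in robust subspace recovery (Hardt and Moitra 2013).

**Example 2.** Degeneracy can lower the price. For the cross-polytope $\operatorname{conv}\{\pm e_1,\dots,\pm e_n\}$, the minimal inconsistent sets are the antipodal pairs, so $\omega=2$. Taking $v=e_2$ and $W=\{e_1,-e_1\}$ shows that $\mu=2$. Hence $T\ge2t$ is necessary and sufficient in Theorem 1, in every dimension.

### 3.3. The Error Threshold and the Size of the Jumps

Our continuous rules multiply the error threshold by a factor arbitrarily close to $\kappa$. The next result shows that this factor is necessary, even when there are no outliers.

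**Proposition 1.** *Let $\mathcal X$ be simple, $K\ge2(T+1)$, and $0\le C<\kappa$. For all sufficiently small $\tau>0$, there is no continuous rule from $(\tau,0,n-1)$ to $(C\tau,T,n-1)$.*

One might hope that a rule below the threshold of Theorem 1 needs only small jumps. This fails on the cube.

**Proposition 2.** *Let $\mathcal X=[0,1]^n$ with an $\ell_p$-norm. Let $M=\min\{K,nt\}>T$ and $\sigma<1/2$. For every rule from $(0,t,n-1)$ to $(\sigma,T,n-1)$ and every $\varepsilon>0$, there are two datasets whose corresponding observations differ by less than $\varepsilon$ and whose cost vectors form an angle with cosine at most $T/M+\varepsilon$.*

For instance, with $\theta=0.75$ and $n\ge4$, every selection from the QIO solution set has a jump of more than $75^\circ$.

## 4. Solution Approaches

The rule constructed for Theorem 2 enumerates faces. We now give two efficient rules. Both start from the $mK$ distances $\operatorname{dist}(\hat x^k,\mathcal X_i)$, which also underlie the preprocessing step of Shahmoradi and Lee. Let $f_i$ be the $(t+1)$-th largest distance from an observation to $\mathcal X_i$. Then $\tau^*=\min_i f_i$ is the smallest threshold at which QIO is feasible.

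### 4.1. A Closed-Form Rule

**Algorithm 1.** Given a margin $\eta>0$, return
$$c=\sum_{i=1}^m(\tau^*+\eta-f_i)_+\,a^i.$$

**Proposition 3.** *Suppose $K>\max\{n,\omega\}\,t$ and $\tau^*+\eta\le\tau_0$. Then $c\ne0$, and $\mathcal X^*(c)$ $(\kappa(\tau^*+\eta),nt)$-fits the data. If each observation moves by at most $\varepsilon$, each coefficient in the sum changes by at most $2\varepsilon$.*

With $\eta=\bar\tau-\tau$, Algorithm 1 covers the whole attainable range of Theorem 1 whenever $\mathcal X$ has a nondegenerate vertex.

### 4.2. A Convex Relaxation of the Biclique Problem

Let $\mathcal X$ be simple and $0\le\tau<\bar\tau\le\tau_0$. Put $N=\lfloor nK/(K-t)\rfloor$, except that $N=n$ if $\mathcal X$ is a box and $K>2t$. Define
$$\psi(s)=\min\Big\{1,\frac{(s-\tau)_+}{\bar\tau-\tau}\Big\},\qquad \gamma=\frac{r+1-d}{N-n+r+1},\qquad \delta=\frac1{N(K+2)}.$$

**Algorithm 2.** Solve
$$\begin{aligned}\min_y\quad&\sum_{k=1}^K\max_i\big\{\psi(\operatorname{dist}(\hat x^k,\mathcal X_i))\,y_i\big\}+\frac\delta n\|y\|_2^2\\ \text{s.t.}\quad&\sum_{i=1}^m y_i=n-d,\qquad 0\le y_i\le1-\psi(f_i)\quad\text{for all } i,\end{aligned}\tag{2}$$
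and return $c=\sum_i(y_i-\gamma+\delta)_+\,a^i$.

Problem (2) can be written as a convex quadratic program. Its first term counts the discarded observations in a relaxation of the biclique formulation of Shahmoradi and Lee.

**Proposition 4.** *If $T=\lfloor t/\gamma\rfloor<K$, then Algorithm 2 is a continuous rule from $(\tau,t,d)$ to $(\kappa\bar\tau,T,r)$.*

When $N=n$, this value of $T$ equals $T^*$. In that case no continuous method, however expensive, has a better outlier guarantee than rounding this relaxation.

## 5. Numerical Illustrations

The values in this section are evaluations of the formulas above. We report no computational experiments.

Consider the example of Shahmoradi and Lee with $\mathcal X=[0,2.5]^2$, the $\ell_\infty$-norm, and observations $(2,2.3)$, $(2.2,2.3)$, $(2.2,2)$, $(2,2)$, and $(2.2,0.3)$. With $t=1$ and $\eta=0.5$, Algorithm 1 returns $(-0.5,-0.5)$. After their shift of the second and third points to $(2.3,2.2)$ and $(2.3,1.9)$, it returns $(-0.5,-0.4)$. Both vectors have the unique forward solution $(2.5,2.5)$.

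Table 1 uses one of their instance sizes. It shows that the price of continuity depends strongly on the dimension of the face that fits the data.

**Table 1.** Observations discarded when $n=50$, $K=200$, and $t=30$.

| $d$ | $r$ | Smallest attainable $T$ on a box | Guarantee of Algorithm 2 on any simple polytope |
|---|---|---|---|
| 5 | 10 | 55 | 95 |
| 5 | 49 | 33 | 38 |
| 25 | 49 | 60 | 69 |
| 40 | 49 | 150 | 174 |
| 43 | 49 | none below $K$ | none |

## 6. Conclusion

We determined the price of choosing one QIO cost vector continuously. On nondegenerate problems, the number of discarded observations grows by the factor $n$ and the error threshold by the factor $\kappa$. The first factor falls to $(r+1)/(r+1-d)$ when the data fit a face of dimension $d$ and the output may have dimension $r$.

Our lower bounds are worst-case statements, and our positive results require noise below $\tau_0$. The integer threshold inside the window left by Theorem 2 remains open for general polytopes and dimensions, as does the trade-off at larger noise levels.

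## Appendix A. Extension to Least Quantile Regression

The same phenomenon occurs in the regression method that inspired QIO. Identify an observation $(z^k,y_k)\in\mathbb R^p\times\mathbb R$ with its residual function $R_k(\xi)=y_k-\xi^\top z^k$. Say that $\xi$ is a $(\tau,t)$-fit if $|R_k(\xi)|\le\tau$ for all but at most $t$ indices.

**Proposition 5.** *Let $0\le\tau<\sigma$ and $T<K$. There is a continuous estimator that returns a $(\sigma,T)$-fit on every dataset admitting a $(\tau,t)$-fit if and only if $T\ge(p+1)t$.*

## Appendix B. Proofs

We begin with a counting lemma for the family (1).

**Lemma 3.** *Suppose no face in $\mathcal F_r$ contains all the vertices $w^0,\dots,w^s$. Let $1\le q\le s$, and suppose that after deleting any $q$ of $w^1,\dots,w^s$, the remaining vertices, including $w^0$, lie in a face of $\mathcal F_d$. If $q(T+1)\le st$, then $(t,d)\to(T,r)$ is obstructed.*

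*Proof.* Use (1) with $M=T+1$ and fix $u$. For $k\le M$, let $J_k$ be the smallest interval of integers, possibly empty, that contains every $j\ge1$ with $\ell_{kj}>0$. The nonempty intervals satisfy $\max J_k\le\min J_{k'}$ for $k<k'$, so $\sum_k(|J_k|-1)_+\le s-1$.

Consider the $s$ cyclic windows of $q$ consecutive indices in $\{1,\dots,s\}$. At most $q+(|J_k|-1)_+$ of them meet $J_k$. The total number of meetings is therefore at most $qM+s-1<s(t+1)$, and some window meets at most $t$ of the $J_k$. Delete the vertices indexed by this window. A face of $\mathcal F_d$ containing the remaining vertices contains all but at most $t$ observations, so Lemma 2 applies. ∎

**Proof of Lemma 1.** Taking one member of a largest minimal inconsistent set as $v$ shows that $\mu\ge\omega-1$. Now let $(v,W)$ be as in the definition of $\mu$. Every inconsistent subset of $W\cup\{v\}$ contains $W$, so $\mu\le\omega$. For each $w\in W$, some facet contains all of $W\cup\{v\}$ except $w$. The vectors $w-v$ are therefore linearly independent, and $\mu\le n$. A nondegenerate vertex and its $n$ neighbors attain this bound.

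By the same argument, a minimal inconsistent set of size $n+1$ is affinely independent. Each facet hyperplane of its convex hull is a facet hyperplane of $\mathcal X$, so $\mathcal X$ equals this simplex. Conversely, the vertex set of a simplex is minimal inconsistent. ∎

**Proof of Theorem 1.** Suppose $T\ge\mu t$ and $K>\omega t$. We verify the hypothesis of Theorem 2(i), which is proved independently below.

Fix $\lambda$ and let $U=\{w\in V:g_\lambda(w)\le\beta\}$. By the definition of $\beta$, the set $U$ is inconsistent. Every face misses a member of each inconsistent set, so the values of $g_\lambda$ on such a set sum to at least one. Applying this to a minimal inconsistent subset of $U$ gives $\omega\beta\ge1$.

Next let $v$ attain $\alpha\le\beta$, and choose a minimal $W\subseteq U\setminus\{v\}$ such that $W\cup\{v\}$ is inconsistent. Then $|W|\le\mu$, so $\alpha+\mu\beta\ge1$. Since $\beta>0$,
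$$(K-T-1)\alpha+(T+1)\beta=K\alpha+(T+1)(\beta-\alpha)>t\,[\omega\alpha+\mu(\beta-\alpha)].$$
The bracket equals $\omega\beta$ if $\mu=\omega$, and it equals $\alpha+\mu\beta$ if $\mu=\omega-1$. It is at least one in both cases, so $\Lambda>t$.

If $T<\mu t$, apply Lemma 3 to a pair $(v,W)$ attaining $\mu$, with $w^0=v$, $s=\mu$, and $q=1$.

If $K\le\omega t$, use (1) with $M=K$ and a minimal inconsistent set of size $s+1=\omega$. At most $K+\omega-1<\omega(t+1)$ of the $\ell_{kj}$ are positive, so some $w^j$ contributes to at most $t$ observations. A facet containing the other vertices contains all remaining observations, and Lemma 2 applies. ∎

**Proof of Theorem 2.** (i) Let $\psi$ be as in Section 4.2, and choose $\varepsilon>0$ with $t+(T+2)\varepsilon<\Lambda$. Given $\hat X\in\mathcal D(\tau,t,d)$, put
$$s_F=\sum_k\psi(\operatorname{dist}(\hat x^k,F)),\qquad \lambda_F\propto(t+\varepsilon-s_F)_+\qquad(F\in\mathcal F_d).$$
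Some $s_F$ is at most $t$, so the distribution $\lambda$ is well defined and continuous in the data.

For $G\in\mathcal F_r$, let $\beta_G=\min_{v\in V\setminus G}g_\lambda(v)$ and fix $c^G$ with $\mathcal X^*(c^G)=G$. Return
$$c=\sum_{G\in\mathcal F_r}(\beta_G-\beta+\varepsilon)_+\,c^G.$$
This vector is continuous in the data. Call $G$ *selected* if its coefficient is positive. At least one face is selected.

By (F1), we can choose $z^k$ within distance $\kappa\bar\tau$ of $\hat x^k$ that lies on every face within distance $\bar\tau$ of $\hat x^k$. If there is no such face, let $z^k$ be an interior point of $\mathcal X$. In both cases $z^k\notin F$ implies $\psi(\operatorname{dist}(\hat x^k,F))=1$. Hence
$$\sum_k g_\lambda(z^k)\le\sum_F\lambda_Fs_F\le t+\varepsilon.\tag{3}$$

A face containing a point $z\in\mathcal X$ contains every vertex with positive weight in a convex representation of $z$. Thus $g_\lambda(z)\ge\alpha$ for all $z$, and $g_\lambda(z)\ge\beta_G$ whenever $z\notin G$.

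If $g_\lambda(z^k)>\beta-\varepsilon$ for $T+1$ indices, the left side of (3) would be at least
$$(K-T-1)\alpha+(T+1)(\beta-\varepsilon)\ge\Lambda-(T+1)\varepsilon>t+\varepsilon.$$
Therefore at least $K-T\ge1$ indices satisfy $g_\lambda(z^k)\le\beta-\varepsilon$. For these indices, $z^k$ belongs to every selected face. In particular it is not interior, so $\|z^k-\hat x^k\|\le\kappa\bar\tau$. By (F2), $\mathcal X^*(c)$ is the intersection of the selected faces. It belongs to $\mathcal F_r$ and $(\kappa\bar\tau,T)$-fits the data.

(ii) Let $\lambda$ attain $\Lambda$ and let $w^0$ attain $\alpha(\lambda)$. While the vertices chosen so far lie in a face of $\mathcal F_r$, take the smallest such face $G$ and add a vertex outside $G$ with $g_\lambda\le\beta$. One exists by the definition of $\beta$. Each addition raises the dimension of the smallest containing face, so the process stops with $w^0,\dots,w^s$, where $s\le r+1$.

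Use (1) with $M=T+1$. Each of the last $K-T-1$ observations has $g_\lambda=\alpha$. All but at most $s$ of the others have $g_\lambda\le\beta$, and the exceptions have $g_\lambda\le1$. A face drawn from $\lambda$ therefore misses at most $\Lambda+r+1<t+1$ observations in expectation. Some face in $\mathcal F_d$ misses at most $t$, and Lemma 2 applies. ∎

**Proof of Theorem 3.** (i) Let $w^0$ be a nondegenerate vertex and let $w^1,\dots,w^{r+1}$ be neighbors of it. No face in $\mathcal F_r$ contains them all, but $w^0$ and any $d$ neighbors lie in a face of dimension $d$. The inequality $T<T^*$ is equivalent to $(r+1-d)(T+1)\le(r+1)t$. Apply Lemma 3 with $s=r+1$ and $q=r+1-d$.

(ii) If $K>(n+1)t$, then $\lfloor nK/(K-t)\rfloor=n$. The claim follows from Proposition 4, proved below.

(iii) For $K>2t$, use (i) and Proposition 4. For $K\le2t$, use (1) with two opposite vertices and $M=K$. At most $K+1<2(t+1)$ of the $\ell_{kj}$ are positive, so one vertex contributes to at most $t$ observations. All remaining observations equal the other vertex, and Lemma 2 applies. ∎

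**Proof of Proposition 1.** Choose $x$ and $I$ with $\mathcal X_I\ne\emptyset$ and $\operatorname{dist}(x,\mathcal X_I)>C\nu$, where $\nu=\max_{i\in I}\operatorname{dist}(x,\mathcal X_i)>0$. Let $z$ be a nearest point to $x$ in $\mathcal X_I$. For $\tau\le\nu$, put $x^\circ=z+(\tau/\nu)(x-z)$. By convexity, $x^\circ$ is within $\tau$ of every $\mathcal X_i$ with $i\in I$. Since $z$ remains a nearest point, $\operatorname{dist}(x^\circ,\mathcal X_I)>C\tau$.

Let $\bar x$ be in the relative interior of $\mathcal X_I$. Because $\mathcal X$ is simple, exactly the constraints in $I$ are tight at $\bar x$, and their normals are linearly independent. For $i\in I$, choose $h^i$ with $(a^i)^\top h^i>0$ and $(a^j)^\top h^i=0$ for $j\in I\setminus\{i\}$. For a probability vector $u$ on $I$, set
$$x(u)=\bar x+\sum_{i\in I}\big(\max_j u_j-u_i\big)h^i.$$
Take the $h^i$ small enough that every constraint outside $I$ remains strict for all $u$.

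Place $T+1$ observations at $x^\circ$ and the rest at $x(u)$. This dataset lies in $\mathcal D(\tau,0,n-1)$, because $x(u)\in\mathcal X_i$ whenever $u_i$ is maximal. The point $x(u)$ is bounded away, uniformly in $u$, from the facets outside $I$ and from those with $u_i=0$.

Suppose a continuous rule exists and returns $c(u)$. Its optimal face must be within $C\tau$ of $x(u)$, where at least $T+1$ observations lie. For small $\tau$, complementary slackness therefore gives $c(u)=\sum_{i\in I}\pi_i(u)a^i$, where $\pi(u)$ is nonnegative, nonzero, and supported on the support of $u$. Linear independence makes $\pi$ continuous.

The Knaster–Kuratowski–Mazurkiewicz lemma, applied to the closed sets $\{u:\pi_i(u)=\max_j\pi_j(u)\}$, gives a point at which every $\pi_i$ is positive. The optimal face there is $\mathcal X_I$. It is farther than $C\tau$ from the $T+1$ observations at $x^\circ$, a contradiction. ∎

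**Proof of Proposition 2.** Fix $\zeta>0$. For a probability vector $u$ on $\{1,\dots,n\}$, cut $[0,M]$ into $n$ pieces and define $\ell_{ki}(u)$ as in Section 3.1. Set $\hat x^k_i=\frac12\min\{1,\ell_{ki}/\zeta\}$ for $k\le M$, and $\hat x^k=0$ for $k>M$. At most $M+n-1<n(t+1)$ coordinates in the dataset are nonzero. Some facet $x_i=0$ therefore contains all but at most $t$ observations.

Normalize the output $c(u)$ to Euclidean length one, and let $S(u)$ be its support. Every facet $x_i=1$ is farther than $\sigma$ from all observations, so $c(u)\ge0$. An observation $k\le M$ within $\sigma$ of the optimal face has $\ell_{ki}<\zeta$ for all $i\in S(u)$. Summing over $k$ gives
$$\sum_{i\in S(u)}u_i\le T/M+n\zeta.$$

Cover the simplex by finitely many open $\ell_1$-balls of radius $\zeta'$, centered at points $u^j$ of the simplex. Take a subordinate continuous partition of unity $\varphi_j$. The vector $\bar c(u)=\sum_j\varphi_j(u)c(u^j)$ is continuous and nonzero. Brouwer's theorem gives $u$ with $u_i=\bar c_i(u)^2/\|\bar c(u)\|_2^2$ for all $i$.

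Write $B=T/M+n\zeta+\zeta'$. At this fixed point, each $j$ with $\varphi_j(u)>0$ satisfies
$$c(u^j)^\top\bar c\le\|\bar c\|_2\Big(\sum_{i\in S(u^j)}u_i\Big)^{1/2}\le\|\bar c\|_2\sqrt B.$$
Averaging over $j$ gives $\|\bar c\|_2^2\le B$. But $\|\bar c\|_2^2$ is a weighted average of inner products $c(u^j)^\top c(u^{j'})$ over pairs with $\|u^j-u^{j'}\|_1<2\zeta'$. One of these is at most $B$. Choose first $\zeta$ and then $\zeta'$ sufficiently small, using uniform continuity of the datasets in $u$. ∎

**Proof of Proposition 3.** Distances, order statistics, and minima are 1-Lipschitz under the stated shift, which proves the last claim.

Call a facet selected if its coefficient is positive. Each selected facet is within $\tau^*+\eta$ of all but at most $t$ observations. Any $\max\{n,\omega\}$ or fewer selected facets are thus near a common observation, and they intersect by (F1).

Choose selected facets one at a time, each strictly shrinking the intersection, until no further choice is possible. Suppose $n+1$ are chosen. Their intersection is empty by dimension, while every $n$ of them share a vertex. Each of these $n+1$ vertices lies off a facet containing the others, so they are affinely independent and form a minimal inconsistent set. Then $\omega=n+1$, and the chosen facets must intersect, a contradiction.

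Thus the intersection of all selected facets is nonempty and equals the intersection of at most $n$ of them. By (F2), it is $\mathcal X^*(c)$. All but at most $nt$ observations are within $\tau^*+\eta$ of each of these facets, and (F1) completes the proof. ∎

**Proof of Proposition 4.** A fitting face in $\mathcal F_d$ lies in at least $n-d$ facets. The indicator vector of $n-d$ of them is feasible for (2), with value at most $t+\delta$. The feasible set is a nonempty polytope with a fixed matrix and a continuous right-hand side, so it varies continuously by Hoffman's bound. The minimizer $y$ is unique by strict convexity, and hence continuous by Berge's maximum theorem.

If $y_i>0$, then $\mathcal X_i$ is within $\bar\tau$ of at least $K-t$ observations. By (F1) and simplicity, each observation is within $\bar\tau$ of at most $n$ facets. The support of $y$ therefore has size at most $nK/(K-t)$. On a box with $K>2t$, it cannot contain two opposite facets, since they would be near a common observation. In either case its size is at most $N$.

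Let $\bar y$ be the $(n-r)$-th largest entry of $y$. Then
$$n-d\le(n-r-1)+(N-n+r+1)\,\bar y,$$
so $\bar y\ge\gamma$. At least $n-r$ facets thus receive a positive coefficient.

The number $(T+1)\gamma-t$ is a positive integer multiple of $1/(N-n+r+1)$. It is therefore at least $1/N>(T+2)\delta$, which gives $(T+1)(\gamma-\delta)>t+\delta$. An observation farther than $\bar\tau$ from a facet with a positive coefficient contributes more than $\gamma-\delta$ to the objective of (2). Hence there are at most $T$ such observations.

The others, of which there is at least one, are within $\bar\tau$ of all these facets. By (F1) and (F2), $\mathcal X^*(c)$ is their intersection and $(\kappa\bar\tau,T)$-fits the data. Its dimension is at most $r$ because $\mathcal X$ is simple. ∎

**Proof of Proposition 5.** Suppose $M=T+1\le(p+1)t$. Let $R^j(\xi)=\xi_j$ for $1\le j\le p$, and let $R^0(\xi)=L-\sum_j\xi_j$ with $L>(p+1)\sigma$. Use the residual functions $\sum_j\ell_{kj}(u)R^j$ for $k\le M$ and the zero function for $k>M$. Since $M+p<(p+1)(t+1)$, some $R^j$ contributes to at most $t$ observations. The other $p$ functions have a common zero, so each dataset admits a $(0,t)$-fit.

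For a continuous estimate $\xi(u)$, the numbers $(R^j(\xi(u))-\sigma)_+$ are not all zero. Brouwer's theorem gives a point $u$ proportional to them. At that point the first $T+1$ residuals exceed $\sigma$, so the estimator fails.

Conversely, suppose $T\ge(p+1)t$, and choose $\tau<\tau_1<\tau_2<\sigma$. For each $\xi$, consider the open set of datasets on which all but at most $t$ absolute residuals are below $\tau_1$. Take a locally finite partition of unity $\lambda_\xi$ subordinate to this cover of the domain. Let $\phi$ be continuous and nondecreasing, equal to zero up to $\tau_1$ and to one from $\tau_2$ on.

The functions $g_k=\sum_\xi\lambda_\xi\,\phi(|R_k(\xi)|)$ are continuous and sum to at most $t$. Hence $S=\{k:g_k\le t/(T+1)\}$ omits at most $T$ indices. Because $(p+1)t/(T+1)<1$, a union bound under $\lambda$ shows that any $p+1$ or fewer of the slabs $\{|R_k|\le\tau_2\}$, $k\in S$, intersect. By Helly's theorem, they all have a common point.

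On nearby datasets $S$ can only shrink, so this point still has absolute residuals below $\sigma$ on $S$. Average these locally valid points using a second partition of unity. The result is continuous, and it is a $(\sigma,T)$-fit by convexity. ∎
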